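\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\gap}{gap}
\begin{document}
\title{DeepWalk as Matrix Factorization,\\ by Reversing a Closed Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DeepWalk \cite{perozzi} embeds the nodes of a graph by running the
Skip-Gram model \cite{mikolov1,mikolov2} on random walks. Yang and Liu
\cite{yang} identified the matrix that it factorizes: entry $(i,j)$ is the
logarithm of the probability of walking from $i$ to $j$ in a number of
steps chosen uniformly from $1,\dots,t$. Later rigorous treatments reach
this matrix through the stationary distribution and limit theorems for
Markov chains. We give a short proof that needs neither. It rests on the
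fact that a closed walk and its reversal are equally likely, and its only
limit theorem is the law of large numbers for bounded independent
variables. Convergence is almost sure from any starting node, and bipartite
graphs, directed graphs and zero probabilities are all covered. Section~2
solves the optimization by a standard inequality. The simplification is in
Section~3.
\end{abstract}

\section{Notation}
Let $G=(V,E)$ be a finite graph with at least two nodes, either undirected
and connected or directed and strongly connected. Write $\deg(i)$ for the
(out-)degree of $i$. The random walk on $G$ has transition matrix $A$, with
$A_{ij}=1/\deg(i)$ on edges and $0$ elsewhere. For a window size $t\ge1$,
put
\[
P=\frac{A+A^2+\dots+A^t}{t}.
\]

The training data is a finite multiset $D$ of node-context pairs
$(i,j)\in V\times V_C$. The multiplicity of $(i,j)$ is $\#(i,j)$. The
marginals $\#(i)=\sum_j\#(i,j)$ and $\#_C(j)=\sum_i\#(i,j)$ are taken to be
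positive. We set $\log0=-\infty$ and $0\log 0=0$.

Node and context vectors are the rows of $W\in\mathbb R^{|V|\times d}$ and
$H\in\mathbb R^{|V_C|\times d}$, and training maximizes a function $l$ of
$M=WH^T$. As in \cite{levy,yang}, the dimension is assumed so large that
$M$ can be any real matrix; $d\ge|V|$ suffices. Put
$\gap(M)=\sup l-l(M)$. We shall show that on a long walk, softmax training
yields $M_{ij}=\log P_{ij}$, up to a constant in each row.

\section{Proof}
Levy and Goldberg \cite{levy} and Yang and Liu \cite{yang} locate the
optimum for a fixed $D$ by differentiation. We follow the known reading of
the objectives as relative entropies \cite{keya,frey}, together with the
classical Hellinger bound. For probability vectors $p$ and $q$ with $q>0$,
the inequality $\log u\le2(\sqrt u-1)$ at $u=q_j/p_j$ gives
\begin{equation}\label{eq:ineq}
\sum_j p_j\log\frac{p_j}{q_j}\ \ge\ 2\sum_j\bigl(p_j-\sqrt{p_jq_j}\bigr)
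=\sum_j\bigl(\sqrt{p_j}-\sqrt{q_j}\bigr)^2 .
\end{equation}
Terms with $p_j=0$ vanish in the first two sums.

\subsection{Negative Sampling}
Let $q_{ij}=1/(1+e^{-M_{ij}})$. With $k\ge1$ negative contexts per pair,
drawn from the distribution $\#_C(\cdot)/|D|$, the objective is
\[
l(M)=\sum_{i,j}\bigl(\#(i,j)\log q_{ij}+c_{ij}\log(1-q_{ij})\bigr),
\qquad c_{ij}=\frac{k\,\#(i)\,\#_C(j)}{|D|}.
\]
Put $p_{ij}=\#(i,j)/(\#(i,j)+c_{ij})$ and apply \eqref{eq:ineq} to
$(p_{ij},1-p_{ij})$ and $(q_{ij},1-q_{ij})$. Since the $q_{ij}$ range
freely over $(0,1)$, the supremum of $l$ is the value of the sum at $q=p$,
and
\begin{equation}\label{eq:ns}
\gap(M)\ge\sum_{i,j}c_{ij}\bigl(\sqrt{p_{ij}}-\sqrt{q_{ij}}\bigr)^2 .
\end{equation}
So $M$ is a maximizer exactly when $q=p$, that is, when it is the shifted
pointwise mutual information matrix
\[
M_{ij}=\log\frac{\#(i,j)\,|D|}{\#(i)\,\#_C(j)}-\log k .
\]

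\subsection{Softmax}
Here let $b_i=\log\sum_je^{M_{ij}}$ and $q_{ij}=e^{M_{ij}-b_i}$. The
objective is
\[
l(M)=\sum_{i,j}\#(i,j)\log q_{ij}.
\]
Put $p_{ij}=\#(i,j)/\#(i)$ and apply \eqref{eq:ineq} to each row. Since the
rows of $q$ range freely over the positive probability vectors, the
supremum is again the value at $q=p$, and
\begin{equation}\label{eq:sm}
\gap(M)\ge\sum_{i,j}\#(i)\bigl(\sqrt{p_{ij}}-\sqrt{q_{ij}}\bigr)^2 .
\end{equation}
So $M$ is a maximizer exactly when
\[
M_{ij}=\log\frac{\#(i,j)}{\#(i)}+b_i ,
\]
where the $b_i$ are arbitrary.

If some count is zero, neither objective has a real maximizer. By
\eqref{eq:ns} and \eqref{eq:sm}, the formulas for $M_{ij}$ and for
$M_{ij}-b_i$ then hold in the limit $\gap(M)\to0$.

\section{Discussion}
It remains to find the limit of $\#(i,j)/\#(i)$ when $V_C=V$ and $D$ comes
from a walk. Algorithm~\ref{alg} is the ideal sampling scheme of
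\cite{yang}, stopped after $n$ rounds. We let $n\to\infty$ along one walk.

\begin{algorithm}[ht]
\caption{The data $D=D_n$ after $n$ rounds}\label{alg}
\begin{algorithmic}
\STATE Let $X_0,X_1,\dots$ be the random walk on $G$, with any initial law.
\FOR{$s=0,\dots,n-1$ and $r=1,\dots,t$}
\STATE insert the forward pair $(X_s,X_{s+r})$
\STATE if $G$ is undirected, insert the backward pair $(X_{s+r},X_s)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix nodes $i$ and $j$. Wherever the walk is, it reaches $i$ within the next
$|V|$ steps with probability at least $|V|^{-|V|}$. So the wait for $i$ has
a geometric tail, and almost surely $i$ is visited at infinitely many times
$\tau_1<\tau_2<\cdots$. Consider the closed walks
\[
C_m=(X_{\tau_m},X_{\tau_m+1},\dots,X_{\tau_{m+t}}),
\]
each of which has at least $t$ steps. After each visit to $i$ the walk
starts afresh, independently of its past (the strong Markov property).
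Hence all the $C_m$ have the same law, and $C_m,C_{m+t},C_{m+2t},\dots$ are
independent.

Let $R_m$ count the occurrences of $j$ in the $t$ positions after the start
of $C_m$, and $L_m$ those in the $t$ positions before its end. Then
$\mathbb ER_m=\sum_{r=1}^t(A^r)_{ij}=tP_{ij}$.

Suppose $G$ is undirected. The possible values of $C_m$ are the walks
$(x_0,\dots,x_h)$ from $i$ to $i$ that contain $i$ exactly $t+1$ times.
Reversal permutes these walks. It preserves their probabilities, because
$x_0=x_h$ gives
\[
\frac1{\deg(x_0)\cdots\deg(x_{h-1})}=\frac1{\deg(x_h)\cdots\deg(x_1)} .
\]
It also exchanges $R_m$ and $L_m$, so $\mathbb EL_m=tP_{ij}$ too.

Apply the strong law of large numbers to each residue class of $m$ modulo
$t$. Almost surely, the running averages of the $R_m$ tend to $tP_{ij}$,
and in the undirected case so do those of the $L_m$.

Now let $N$ be the number of visits to $i$ before time $n$. The forward
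pairs contribute $tN$ to $\#(i)$ and $R_1+\dots+R_N$ to $\#(i,j)$. The
backward pairs, if present, contribute $t(N-t)$ and $L_1+\dots+L_{N-t}$,
with errors of at most $2t^2$. These errors come from the first $t$ visits
and from visits at times $n,\dots,n+t-1$. Since $N\to\infty$, almost surely
\begin{equation}\label{eq:ratio}
\#(i)\to\infty\qquad\text{and}\qquad\frac{\#(i,j)}{\#(i)}\to P_{ij}.
\end{equation}
If the gap stays bounded, \eqref{eq:sm} now forces $q_{ij}\to P_{ij}$.
Taking logarithms proves the theorem of Yang and Liu.

\begin{theorem}\label{thm:main}
Almost surely, \eqref{eq:ratio} holds for all $i,j$, and every sequence of
matrices $M^{(n)}=W_nH_n^T$ whose softmax gap on $D_n$ stays bounded
satisfies
\[
M^{(n)}_{ij}-b^{(n)}_i\ \longrightarrow\
\log\frac{(A+A^2+\dots+A^t)_{ij}}{t}\qquad\text{for all }i,j,
\]
where $b^{(n)}_i=\log\sum_j\exp M^{(n)}_{ij}$.
\end{theorem}

The row constants do not affect the objective. Choosing $b_i=0$ gives the
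logarithm of the average transition probability. On an undirected graph,
choosing $b_i=\log2t$ gives $\log(\mathbb EL_m+\mathbb ER_m)$, the
logarithm of the mean number of occurrences of $j$ in a two-sided window
around $i$.

\paragraph{Node frequencies and negative sampling.}
The remaining claim of \cite{yang} is that node frequencies are the
(undamped) PageRank values. The return times $\tau_{m+1}-\tau_m$ are
independent and identically distributed, with a finite mean that we call
$1/\pi_i$. Since $\tau_N<n\le\tau_{N+1}$, the strong law gives
$N/n\to\pi_i>0$ almost surely. Taking expectations, by bounded convergence,
\[
\frac1n\sum_{s<n}\nu A^s\to\pi\qquad\text{for every initial law }\nu .
\]
Thus $\pi A=\pi$, and any stationary $\nu$ equals $\pi$. So $\pi$ is the
PageRank vector.

Apart from at most $2t$ positions at the two ends, each position used by
Algorithm~\ref{alg} serves exactly $|D|/n$ times as a node and $|D|/n$
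times as a context. Hence $\#(i)/|D|$ and $\#_C(i)/|D|$ both tend to
$\pi_i$. With \eqref{eq:ratio}, this gives $c_{ij}\to\infty$ and
$\#(i,j)/c_{ij}\to P_{ij}/(k\pi_j)$. A bounded gap in \eqref{eq:ns} then
forces $q_{ij}\to P_{ij}/(P_{ij}+k\pi_j)$, which proves the following.

\begin{theorem}\label{thm:ns}
Almost surely, $\#(i)/|D|\to\pi_i$ and $\#_C(i)/|D|\to\pi_i$ for all $i$,
and every sequence $M^{(n)}$ whose negative sampling gap on $D_n$ stays
bounded satisfies $M^{(n)}_{ij}\to\log(P_{ij}/\pi_j)-\log k$ for all $i,j$.
\end{theorem}

One may also pass to the infinite walk before optimizing, as \cite{yang}
does. Section~2 never uses that the counts are integers, so it applies to
the limiting frequencies $\pi_iP_{ij}$ and gives the same two matrices.

For directed graphs, connectivity has to be read as strong connectivity.
If the walk starts at a node $i$ with two outgoing edges and no incoming
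edge, and $t=1$, then $\#(i,j)/\#(i)$ is always $0$ or $1$, while
$P_{ij}=1/2$ on those edges. In any finite directed graph with positive
out-degrees, however, the walk almost surely settles in one strongly
connected component. Discarding the steps before that shows that
\eqref{eq:ratio} holds for every $i$ in this component.

\paragraph{Earlier proofs.}
Yang and Liu \cite{yang} compute the expected count in the right window.
They take for granted that the left window behaves alike and that
frequencies converge to expectations. Qiu et al.\ \cite{qiu} prove
convergence in probability for a stationary walk on an undirected
non-bipartite graph, and treat other starts by convergence to equilibrium.
Kloepfer, Aviles-Rivero and Heydecker \cite{kloepfer} include periodic and
directed graphs, using many independent walks and the ergodic theorem.
Closest to \eqref{eq:ratio} is the almost sure limit of Lin, Sussman and
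Ishwar \cite{lin}, who enlarge the state space, prove the new chain
irreducible, and apply the limit theory of irreducible chains.

All three later proofs find the joint frequencies $\pi_i(A^r)_{ij}$. To get
\eqref{eq:ratio} from these, one uses detailed balance for the left window
and then divides $\pi_i$ out again. The proof of Theorem~\ref{thm:main}
averages over the visits to $i$ instead of over time, so $\pi$ never
enters. It needs no auxiliary chain, mixing estimate or ergodic theorem.
Indeed, the argument for \eqref{eq:ratio} uses finiteness only to obtain
infinitely many visits. It therefore also works on locally finite recurrent
graphs such as $\mathbb Z^2$, which has no stationary distribution.

Both devices are classical. Cutting a chain at its returns to a state is
Doeblin's method, and is the first step of the textbook proof of the
ergodic theorem \cite[Section~1.10]{norris}. The reversal identity is the
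easy half of Kolmogorov's cycle criterion \cite[Section~1.5]{kelly}. The
contribution here is to observe that these two suffice.

\end{document}
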